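# How Fast Does MESOB Select an Equilibrium? Matching Bounds for Affine Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The MESOB-OMO method of Guo, Li, Nabi, Salhab and Zhang balances social welfare against exploitability in a mean-field game by weighting the two. As one weight comes to dominate, its solutions approach the best Nash equilibria or the least exploitable social optima. We determine the worst-case speed of both limits when rewards, transitions and welfare contributions are affine in the population distribution. Let $\kappa$ be the smaller weight divided by the larger, and suppose that the solver error is negligible. With $S\ge10$ states, $A\ge2$ actions and horizon $T\ge2$, the worst-case rate is $\kappa^{1/N}$ with $N=A^{\Theta(ST)}$. Even constant accuracy can require a weight ratio that is doubly exponential in $ST$. If the transitions do not depend on the population, the rate is $O(\kappa^{1/4})$ at every size. We also add a small random constant to each reward, keeping the welfare fixed. For $S,A\ge3$ and suitable inverse-polynomial noise, a ratio of $2^{\Theta(SAT)}$ is then sufficient with high probability, and in general necessary, to approximate the best equilibrium welfare.

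## 1 Introduction

A platform that recommends actions to a large population has two concerns. The outcome should be good for the system, and individuals should have little reason to ignore the advice. Guo et al. [1] model this as a bi-objective problem called MESOB. Their method, MESOB-OMO, puts a weight $\lambda_1$ on welfare and a weight $\lambda_2$ on exploitability, and optimizes over occupation measures.

Their Theorem 2 identifies the two extremes. As $\lambda_1/\lambda_2\to0$, the method selects an equilibrium of maximum welfare. As $\lambda_1/\lambda_2\to\infty$, it selects a social optimum of minimum exploitability, which they call social equalizing. The theorem gives no rate, so it does not tell a planner which weights to use.

We ask how far this theorem can be made quantitative. We work with affine games, in which each agent's reward and next state result from a meeting with a random member of the population.

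**Contributions.** First, we prove that both limits are approached at a Hölder rate with exponent at least $(14A)^{-16S(T+1)}$ (Theorem 1). The same exponent bounds the distance from a policy's flow to the equilibrium flows in terms of its exploitability. For fixed $S$ and $T$, the reciprocal of this exponent is polynomial in $A$. General error bounds for polynomial systems give an exponential dependence.

Second, we construct games in which neither limit has an exponent better than $A^{-(\lfloor S/5\rfloor-1)(T-1)}$ (Theorem 2). This matches the first result up to the constant multiplying $ST\log A$. The games have utilitarian welfare, and their transitions can depend on the population arbitrarily weakly. When that dependence is absent, exponent $1/4$ always holds (Proposition 3).

Third, we study equilibrium selection after random shifts of the rewards. Noise removes the doubly exponential obstruction, but an exponential one remains, and we determine its order (Theorem 4).

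**Related work.** MESOB-OMO extends the occupation measure formulation of mean-field games in [2]. The dependence of a leader's value on the followers' exploitability tolerance is studied in [3]. Yardim, Goldman and He [4] prove PPAD-hardness, and show that finite-population errors can grow exponentially with the horizon. A different interpolation between equilibrium and optimum appears in [5]. To our knowledge, no rate for either MESOB limit has been given.

The closest results in game theory concern other models. Etessami and Yannakakis [6] construct three-player games in which profiles of doubly exponentially small regret are far from all equilibria. Hansen et al. [7] show that the algebraic degree of the value of a zero-sum discounted stochastic game is of order $A^{\Theta(S)}$ in the worst case. Chains of powers are the classical source of bad Łojasiewicz exponents [8], and we use them too. The difficulty here is that a population state carries only one number from one period to the next. Our construction nevertheless obtains an $A$-th power from five states in each period.

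The general error bound of Li, Mordukhovich and Phạm [9] gives $N=2^{O(SAT)}$ for our systems. Basu and Mohammad-Nezhad [10] give bounds that are independent of the number of constraints but still at least exponential in the dimension. Our upper bound combines the curve argument behind effective gradient inequalities [11] with a deformation and Bézout count in the style of [12]. That few quadratic constraints lead to polynomial complexity is familiar from bounds on Betti numbers [13]. The volume estimate in Theorem 4 is a tube argument of the kind developed in [14].

## 2 Problem formulation and results

### 2.1 Problem formulation

**Affine games.** There are $S$ states, actions $1,\dots,A$ with $A\ge2$, and times $0,\dots,T$ with $T\ge1$. The initial distribution $\mu_0$ has full support. Let $\Omega$ be the set of state-action pairs and let $\mathcal L=\Delta(\Omega)^{T+1}$. We write $L_t(s)$ for a state marginal and measure distances in $\mathcal L$ by $\|L\|=\sum_t\|L_t\|_1$.

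A game is *affine* if its kernels $P_t(\cdot\mid\omega,L_t)$, rewards $r_t(\omega,L_t)\in[0,1]$ and welfare contributions $r^{(1)}_t(\omega,L_t)\in[0,1]$ are affine in $L_t$. Its welfare is
$$V(L)=\sum_{t,\omega}L_t(\omega)\,r^{(1)}_t(\omega,L_t).$$
The welfare is *utilitarian* if $r^{(1)}=r$. On $\mathcal L$, the function $V$ takes values in $[0,T+1]$ and is $1$-Lipschitz. The one-step map $L_t\mapsto\sum_\omega L_t(\omega)P_t(\cdot\mid\omega,L_t)$ is $2$-Lipschitz in $\ell_1$.

**Equilibria and social optima.** A Markov policy $\pi$ induces a flow $\Gamma(\pi)\in\mathcal L$. Its exploitability $\mathrm{Expl}(\pi)$ is the largest expected gain of one agent who deviates while this flow stays fixed. It depends on $\pi$ only through $\Gamma(\pi)$. Nash equilibria are the policies of zero exploitability, and they exist [2]. We use four sets of flows:

- $\mathcal N$ is the set of equilibrium flows.
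- $\mathcal N^\star\subseteq\mathcal N$ consists of those with the largest welfare, $V^{\rm NE}$.
- $\mathcal O$ is the set of induced flows of maximum welfare, $V^{\max}$.
- $\mathcal O^\star\subseteq\mathcal O$ consists of those with the smallest exploitability, $\mathrm{Expl}^\star$.

For weights $\lambda_1,\lambda_2>0$, the scalarized problem is
$$\min_\pi\ -\lambda_1V(\Gamma(\pi))+\lambda_2\,\mathrm{Expl}(\pi).\tag{1}$$

**MESOB-OMO.** Given $d\in\mathcal L$, values $v_t(s)$ and gaps $z_t(s,a)$, define the consistency and Bellman residuals
$$G_0(s)=d_0(s)-\mu_0(s),\qquad G_{t+1}(s)=d_{t+1}(s)-\sum_\omega d_t(\omega)P_t(s\mid\omega,d_t),$$
$$H_t(s,a)=v_t(s)-r_t(s,a,d_t)-\sum_{s'}P_t(s'\mid s,a,d_t)v_{t+1}(s')-z_t(s,a).$$
The last sum is omitted when $t=T$. MESOB-OMO minimizes
$$-\lambda_1V(d)+\lambda_2z^\top d+\rho_1\|G\|_2^2+\rho_2\|H\|_2^2\tag{2}$$
subject to $d\in\mathcal L$, $z\ge0$, $\mathbf 1^\top z\le SA(T^2+T+2)$ and $\|v\|_2\le S(T+1)(T+2)/2$. This is the program of [1] with $r_{\max}=1$, $v_0=-y_T$ and $v_t=y_{t-1}$ for $t\ge1$. Normalizing $d$ at each time and state gives a set of policies $\Pi(d)$, with arbitrary choices at states of zero mass.

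**Definition 2.1.** An *output* for $(\lambda_1,\lambda_2,\epsilon)$ is a feasible, $\epsilon$-suboptimal point of (2), for penalties satisfying
$$\rho:=\min\{\rho_1,\rho_2\}\ge\lambda_1\max\{\lambda_1,\lambda_2\}/\epsilon.$$
We put
$$\kappa=\frac{\min\{\lambda_1,\lambda_2\}}{\max\{\lambda_1,\lambda_2\}},\qquad\delta=\kappa+\frac{\epsilon}{\min\{\lambda_1,\lambda_2\}}.$$

The penalties in Theorem 2 of [1] meet this requirement, and $\delta\to0$ in both regimes of that theorem.

### 2.2 Convergence rates of MESOB-OMO

**Theorem 1.** *Let $\overline N=(14A)^{16S(T+1)}$. Every affine game has a constant $C$ such that all outputs satisfy*
$$\operatorname{dist}(d,\mathcal N^\star)\le C\delta^{1/\overline N}\ \text{ if }\lambda_1\le\lambda_2,\qquad\operatorname{dist}(d,\mathcal O^\star)\le C\delta^{1/\overline N}\ \text{ if }\lambda_1\ge\lambda_2.$$
*Moreover, every policy satisfies $\operatorname{dist}(\Gamma(\pi),\mathcal N)\le C\,\mathrm{Expl}(\pi)^{1/\overline N}$.*

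The theorem needs no monotonicity, uniqueness or regularity assumption. The next result shows that the form of its exponent cannot be improved.

**Theorem 2.** *Let $S\ge10$, $A\ge2$, $T\ge2$ and $\underline N=A^{(\lfloor S/5\rfloor-1)(T-1)}$. There are two affine games of this size, both with utilitarian welfare, that have the following properties.*

*(a) In the first game, if $\lambda_1\le\lambda_2$ and $\epsilon\le\lambda_1\kappa/16$, then every output satisfies*
$$\operatorname{dist}(d,\mathcal N)\ \ge\ V(d)-V^{\rm NE}\ \ge\ \tfrac18\kappa^{1/\underline N}.$$
*In this game, no bound $\operatorname{dist}(\Gamma(\pi),\mathcal N)\le C\,\mathrm{Expl}(\pi)^\alpha$ holds with $\alpha>1/(2\underline N)$.*

*(b) In the second game, for any fixed $\lambda_1\ge\lambda_2$ and all sufficiently small $\epsilon$, every output satisfies $\operatorname{dist}(d,\mathcal O)\ge\frac18\kappa^{1/\underline N}$.*

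*The kernels can be chosen arbitrarily close to a kernel that does not depend on the population.*

Thus, for each limit, the infimum of the $N$ for which the rate $O(\delta^{1/N})$ holds in all affine games of this size is $A^{\Theta(ST)}$.

The lower bound is not only asymptotic. An accurately solved program cannot come within distance $1/16$ of the target unless the weight ratio is at least $2^{\underline N}$. With ten states, two actions and $T=11$, this ratio is $2^{1024}$, which exceeds the largest double-precision number.

The dependence of the transitions on the population is responsible for the bad exponent.

**Proposition 3.** *If the kernels of an affine game do not depend on the population, then the first two bounds of Theorem 1 hold with exponent $1/4$.*

We next ask whether slow equilibrium selection survives noise. Let $n_0=SA(T+1)$ and $0<\sigma\le1$, and draw $\theta$ uniformly from $[0,\sigma]^{n_0}$. Replace each reward by $r_t(\omega,L_t)+\theta_t(\omega)$ and keep $V$ fixed. We state the result for problem (1), which MESOB-OMO solves in the limit $\epsilon\to0$ (Lemma 6(iv), with $r_{\max}=2$).

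**Theorem 4.** *(a) There is an absolute constant $c$ with the following property. For every affine game and all $\beta,\xi\in(0,1)$, with probability at least $1-\beta$, every minimizer of (1) with*
$$\lambda_2/\lambda_1\ge2^{cn_0}(\sigma\beta\xi)^{-2}$$
*has welfare in $[V^{\rm NE}(\theta),V^{\rm NE}(\theta)+\xi]$.*

*(b) Let $S,A\ge3$, $M=(S-2)\lfloor(A-1)/2\rfloor T$ and $\sigma\le1/(200n_0)$. There is an affine game with population-independent kernels such that, almost surely, every minimizer of (1) with*
$$\lambda_2/\lambda_1\le\tfrac1{32}(3/2)^M$$
*has welfare at least $V^{\rm NE}(\theta)+1/32$.*

Suppose that $\sigma$, $\beta$ and $\xi$ are inverse polynomials in $n_0$, with $\sigma\le1/(200n_0)$ and $\xi<1/32$. Then the worst-case ratio is $2^{\Theta(SAT)}$ for $S,A\ge3$.

## 3 Case study: games with slow selection

This section constructs the games of Theorems 2 and 4(b). Appendix B completes their analysis.

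### 3.1 A population that computes large powers

We want to enforce a chain of relations $x_a=x_0x_{a-1}$ for $a=1,\dots,A-1$, whose last term is $x_0^A$. Checking each relation separately would take about $A$ states. Instead we use
$$\sum_a(x_a-x_0x_{a-1})^2=\sum_ax_a^2-2x_0\sum_ax_ax_{a-1}+x_0^2\sum_ax_{a-1}^2.\tag{3}$$
The right side is a quadratic function of five quantities, each of degree at most two. The population can store these quantities in one period and evaluate (3) in the next.

**States.** Let $m=\lfloor S/5\rfloor-1$. For $j=1,\dots,m$ there is a worker state $\mathsf w_j$ and there are four register states $\mathsf u_j,\mathsf q_j,\mathsf b_j,\mathsf c_j$. There are also states $\mathsf k,\mathsf a,\mathsf e^+,\mathsf e^-,\bot$. Any remaining states are unused. Set $\mu_0(\mathsf k)=1/4$ and $\mu_0(\mathsf w_j)=2^{-j-2}$, and spread the remaining mass evenly over the other states.

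At time $t$, define the following linear functions of $L_t$:
$$x_{j,a}=L_t(\mathsf w_j,a)\quad(1\le a\le A-1),\qquad x_{j,0}=x_{j-1,A-1}\quad(j\ge2).$$
The first input $x_{1,0}$ is $L_0(\mathsf k,1)$ at time $0$, and $L_t(\mathsf k)$ at later times.

**Transitions.** Fix any $0<\gamma\le1/(2S)$. Assign a polynomial $\phi_{t,s}(L_t)$ to each state $s\ne\bot$ as follows. Sums over $a$ run from $1$ to $A-1$.

| State | Polynomial |
|---|---|
| $\mathsf w_j$ | $1$ |
| $\mathsf u_j$ | $x_{j,0}$ |
| $\mathsf q_j$ | $x_{j,0}^2$ |
| $\mathsf b_j$ | $\sum_ax_{j,a}x_{j,a-1}$ |
| $\mathsf c_j$ | $\sum_ax_{j,a-1}^2$ |
| $\mathsf a$ | $\sum_j\sum_ax_{j,a}^2$ |
| $\mathsf k$ | $x_{m,A-1}$ |
| $\mathsf e^+$ | $L_t(\mathsf e^+)+\gamma L_t(\mathsf a)+\sum_jL_t(\mathsf q_j)L_t(\mathsf c_j)+\mathbf 1_{t=T-1}L_t(\mathsf k)^2$ |
| $\mathsf e^-$ | $L_t(\mathsf e^-)+2\sum_jL_t(\mathsf u_j)L_t(\mathsf b_j)$ |

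At $t=0$, the last two polynomials are replaced by $0$. Unused states always receive $0$.

Multiplying lower-degree terms by $\sum_\omega L_t(\omega)=1$, we can write
$$\phi_{t,s}(L_t)=\sum_{\omega,\omega'}\phi_{t,s}(\omega,\omega')L_t(\omega)L_t(\omega')$$
with all coefficients in $[0,2]$. Set
$$P_t(s\mid\omega,L_t)=\gamma\sum_{\omega'}\phi_{t,s}(\omega,\omega')L_t(\omega'),$$
and send the remaining probability to $\bot$. This is a valid affine kernel, and every induced flow satisfies $L_{t+1}(s)=\gamma\phi_{t,s}(L_t)$ for $s\neq\bot$. As $\gamma\to0$, the kernel tends to the one that always moves to $\bot$.

Define
$$u(L)=L_0(\mathsf k,1),\qquad E(L)=L_T(\mathsf e^+)-L_T(\mathsf e^-).$$

**Lemma 5.** *Every induced flow has $E\ge0$, and $E=0$ implies $u=0$. Conversely, for each $u\in[0,1/4]$ there is an induced flow with this value of $u$ and with $E\le u^{2\underline N}$. Its actions at time $T$ can be chosen freely.*

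*Proof.* Let $R_t=\sum_{j,a}(x_{j,a}-x_{j,0}x_{j,a-1})^2$, evaluated at time $t$. For $t\ge1$, identity (3) gives
$$\gamma L_t(\mathsf a)+\sum_jL_t(\mathsf q_j)L_t(\mathsf c_j)-2\sum_jL_t(\mathsf u_j)L_t(\mathsf b_j)=\gamma^2R_{t-1}.$$
Both $\mathsf e^+$ and $\mathsf e^-$ are empty at time $1$. Iterating their recursions therefore yields
$$E=\sum_{t=0}^{T-2}\gamma^{T+1-t}R_t+\gamma L_{T-1}(\mathsf k)^2\ \ge0.$$
If $R_t=0$, then $x_{j,a}=x_{j,0}^{a+1}$ for all $j$ and $a$, so $L_{t+1}(\mathsf k)=\gamma x_{1,0}^{A^m}$. Hence $R_0=\dots=R_{T-2}=0$ implies $L_{T-1}(\mathsf k)=\gamma'u^{\underline N}$ for some $\gamma'\in(0,1]$. This proves the first assertion.

For the converse, let the workers choose $x_{j,a}=x_{j,0}^{a+1}$ and put their remaining mass on action $A$. This requires mass at most $2x_{j,0}^2$ in state $\mathsf w_j$. At time $0$ we have $x_{j,0}\le4^{-j}$, and $2\cdot16^{-j}\le2^{-j-2}$. At later times $x_{j,0}\le\gamma$, and $2\gamma^2\le\gamma=L_t(\mathsf w_j)$. So the choice is feasible and gives $E\le u^{2\underline N}$. Finally, $E$ does not depend on the actions at time $T$. ∎

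### 3.2 Games for the two limits

Both games use the dynamics above and utilitarian welfare. Rewards are zero at times $0<t<T$, and all rewards lie in $[0,1]$. The exploitability formulas below refer to induced flows.

**Equilibrium selection.** Let $p=\sum_sL_T(s,1)$, and set
$$r_0=u,\qquad r_T(s,a)=\tfrac14\bigl(1+2p-E\,\mathbf 1_{a=1}\bigr).$$
An agent influences her own reward only through her last action. Since $E\ge0$, any action other than $1$ is then optimal. Therefore
$$V=u+\tfrac14+\tfrac p2-\tfrac{pE}4,\qquad\mathrm{Expl}=\tfrac{pE}4.\tag{4}$$
At an equilibrium, either $p=0$ and $V\le1/2$, or $E=u=0$ and $V\le3/4$. The choice $p=1$, $E=u=0$ shows that $V^{\rm NE}=3/4$.

**Social equalizing.** Set
$$r_0(\omega)=\tfrac12\bigl(1+\mathbf 1_{\omega=(\mathsf k,1)}-u\bigr),\qquad r_T=\tfrac12(1-E).$$
Only agents starting in $\mathsf k$ can influence their own reward. Therefore
$$V=1-\tfrac E2,\qquad\mathrm{Expl}=\tfrac12\bigl(\tfrac14-u\bigr).\tag{5}$$
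By Lemma 5, every social optimum has $E=u=0$.

### 3.3 A game that resists noise

For Theorem 4(b) we use a judge state $\mathsf j$, a state $\mathsf i$ and $S-2$ switch states. The judge state has initial mass $1/2$, and the other states share the rest equally. Agents never change state, except that playing action $1$ in $\mathsf j$ at time $0$ leads to $\mathsf i$. With $p=L_0(\mathsf j,1)$, the welfare is
$$V=p\sum_{a\ne1}L_0(\mathsf j,a),$$
which equals $p(1/2-p)$ on induced flows.

Let $\bar x=1/(4SA)$. In each switch state at each time $t\ge1$, one *idle* action pays $2/3$. The other actions form $\lfloor(A-1)/2\rfloor$ pairs, and a leftover action, if any, pays $0$. If the two actions of a pair have masses $x$ and $x'$, they pay
$$\tfrac23+\tfrac13(\bar x-x-2x')\qquad\text{and}\qquad\tfrac23+\tfrac13(\bar x-x'-2x).$$

Number all the pairs, across times and states, by $k=1,\dots,M$. Let $x_k$ be the mass of the first action of pair $k$, and put
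$$\Lambda=\sum_k(2/3)^kx_k.$$
At time $t\geq1$, every action in $\mathsf i$ pays the part of this sum that belongs to time $t$. At time $0$, the actions $a\ne1$ in $\mathsf j$ pay $2\bar x/3$. All other rewards are zero before the perturbation.

Each pair can settle on either of its actions, even under noise. The resulting values of $\Lambda$ can make the judge very nearly indifferent, but almost surely not exactly indifferent.

## 4 Conclusions

For affine games, both limits of MESOB-OMO admit power rates, and the optimal worst-case exponent is $A^{-\Theta(ST)}$. The bound on distance in terms of exploitability has the same optimal order, so the obstruction also affects any method that certifies proximity to equilibrium by exploitability alone. Random reward shifts reduce the ratio needed to approximate the best equilibrium welfare from doubly exponential to singly exponential.

We have not determined the constant in $\Theta(ST)$ or estimated the constant $C$ in Theorem 1. The upper bounds do not cover non-affine data, such as the auction rewards and logarithmic welfare in the experiments of [1]. Theorem 4 perturbs only the constant term of each reward, and it remains open whether perturbing every coefficient makes a polynomial ratio sufficient.

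# Appendix

## A From occupation measures to an error bound

### A.1 Exact triples

Call $(v,z,d)$ *exact* if $d\in\mathcal L$, $z\ge0$ and $G=H=0$. The following facts are essentially contained in [1, 2]. We include the short proofs.

**Lemma 6.**

*(i) For every policy $\pi$, there is an exact triple $(v,z,\Gamma(\pi))$, feasible for (2), with $z^\top\Gamma(\pi)=\mathrm{Expl}(\pi)$.*

*(ii) If $(v,z,d)$ is exact and $\pi\in\Pi(d)$, then $d=\Gamma(\pi)$ and $\mathrm{Expl}(\pi)\le z^\top d$.*

*(iii) There is a constant $K$ such that $\|d-\Gamma(\pi)\|\le K\|G\|_2$ for all $d\in\mathcal L$ and $\pi\in\Pi(d)$.*

*(iv) For fixed weights, every limit point of outputs as $\epsilon\to0$ has $d=\Gamma(\pi)$ for a minimizer $\pi$ of (1).*

*Proof.* Let $\pi\in\Pi(d)$ and $L=\Gamma(\pi)$. Since $d$ and $L$ use the same policy,
$$\|d_t-L_t\|_1\le\|G_t\|_1+2\|d_{t-1}-L_{t-1}\|_1,$$
where the last term is absent at $t=0$. This proves (iii).

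Suppose that $H=0$. By telescoping, an agent whose state-action law against the fixed flow $d$ is $d'$ earns $\mu_0^\top v_0-z^\top d'$. For an exact triple we therefore have
$$\mathrm{Expl}(\pi)=z^\top d-\min_{d'}z^\top d',$$
where the minimum is over the laws she can achieve. This proves (ii).

For (i), take $v$ to be the optimal value function against $\Gamma(\pi)$, and define $z$ by $H=0$. Each time and state then has an action of zero gap, so the minimum above is zero. The entries of $v_t$ and $z_t$ lie in $[0,T+1-t]$, which gives feasibility.

By (i), the objective of an output is at most the optimal value of (1) plus $\epsilon$. As $\epsilon\to0$ we have $\rho\to\infty$, so limit points are exact. Now (ii) gives (iv). ∎

### A.2 Quadratic systems of small width

A finite family of real polynomials of degree at most two has *width at most $k$* if we can mark at most $k$ variables and at most $k$ polynomials so that the following holds: every degree-two monomial of an unmarked polynomial contains a marked variable. The number of unmarked polynomials is unrestricted. For $1\le k\le n$, put
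$$D(n,k)=(4\mathrm en/k)^{2k}.$$

We use these standard facts.

- A nonempty-valued semialgebraic correspondence has a semialgebraic selection. A semialgebraic function of $\tau>0$ has a convergent Puiseux expansion near $0$ [15].
- Consider a square polynomial system whose variables form two groups, of sizes $n_1$ and $n_2$. If equation $i$ has degrees at most $(a_i,b_i)$ in the two groups, then the number of isolated complex solutions is at most the coefficient of $X^{n_1}Y^{n_2}$ in $\prod_i(a_iX+b_iY)$ [16].

**Lemma 7.** *Let $h_1,\dots,h_\ell$ have width at most $k$ in at most $n$ variables, where $1\le k\le n$. Fix $\chi\in\mathbb R^\ell$ and put*
$$Y_\tau(b)=\{y:h_j(y)\le\chi_j\tau+b_j\text{ for all }j\}.$$
*Suppose that, for all small $\tau>0$, the set $Y_\tau(0)$ is nonempty, $Y_\tau(b)$ is bounded for some componentwise positive $b$, and $\psi(\tau)=\min_{Y_\tau(0)}y_1$ is positive. Then $\psi(\tau)\sim a\tau^{p/q}$ as $\tau\downarrow0$, for some $a>0$ and integers $p$ and $1\le q\le D(n,k)$.*

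*Proof.* **Step 1: a relation for critical values.** Let $n'\le n$ be the number of variables. For $J\subseteq\{1,\dots,\ell\}$ with $|J|\le n'$, consider the polynomial self-map of $\mathbb C^{n'+|J|}$ given by
$$\Phi_J(y,\nu)=\Bigl(h_J(y),\ -\nabla y_1-\sum_{j\in J}\nu_j\nabla h_j(y)\Bigr).$$
We claim that some nonzero polynomial $R_J(b_J,c,w)$, of degree at most $D(n,k)$ in $w$, satisfies
$$R_J(\Phi_J(y,\nu),y_1)\equiv0.\tag{6}$$

If the components of $\Phi_J$ are algebraically dependent, take a relation among them. Otherwise $\mathbb C(y,\nu)$ is a finite extension of $\mathbb C(\Phi_J)$, and its degree is the number of points in a generic fiber. We can then take the minimal polynomial of $y_1$ and clear denominators. It remains to count the points of a finite fiber.

Put the marked variables and the multipliers of marked polynomials in the first group, and all other unknowns in the second. The first group has size $n_1\le2k$, and there are at most $2n$ unknowns in total. Every equation has total degree at most two.

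The equation for an unmarked $h_j$ is affine in the second group. So is the gradient equation for an unmarked variable $y_i$. Indeed, in each term $\nu_j\partial_ih_j$, either $\nu_j$ is in the first group or $\partial_ih_j$ involves only marked variables. Thus at most $2k$ equations have degree two in the second group. The Bézout number is at most
$$2^{n_1}\,2^{2k}\binom{2n}{n_1}\le16^k\sum_{i\le2k}\binom{2n}{i}\le16^k(\mathrm en/k)^{2k}=D(n,k).$$
This proves the claim.

**Step 2: removing degeneracy.** The polynomial $R_J(\chi_J\tau+b_J,c,w)$ in $(\tau,b,c,w)$ is nonzero. Take its lowest nonzero homogeneous part with respect to $(b,c)$. Choose real vectors $b^0>0$ and $c^0$ such that, for every $J$, substituting $(b^0,c^0)$ into this part gives a nonzero polynomial $\widetilde R_J(\tau,w)$. This is possible because only finitely many proper algebraic sets must be avoided.

Fix a small $\tau$. By Sard's theorem there are $s_i\downarrow0$ and $b^i\to b^0$ such that $\chi_J\tau+s_ib^i_J$ is a regular value of $h_J$ for every nonempty $J$. For large $i$, let $y^i$ minimize $y_1+s_i\langle c^0,y\rangle$ over the compact set $Y_\tau(s_ib^i)$. This set contains $Y_\tau(0)$, and limit points of $y^i$ lie in $Y_\tau(0)$. Hence $y^i_1\to\psi(\tau)$.

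Pass to a subsequence on which the active set $J$ is constant. The active gradients are linearly independent, so $|J|\le n'$ and Lagrange multipliers $\nu^i$ exist. They satisfy
$$\Phi_J(y^i,\nu^i)=(\chi_J\tau+s_ib_J^i,\ s_ic^0).$$
Substitute this into (6), divide by $s_i$ raised to the degree of the lowest homogeneous part, and let $i\to\infty$. We obtain $\widetilde R_J(\tau,\psi(\tau))=0$.

**Step 3: the leading exponent.** The function $\psi$ is semialgebraic and positive, so $\psi(\tau)\sim a\tau^\vartheta$ with $a>0$. Some fixed polynomial $\widetilde R_J=\sum_{i\le D(n,k)}a_i(\tau)w^i$ vanishes at $(\tau,\psi(\tau))$ along a sequence $\tau\to0$. The lowest order among the nonzero terms $a_i(\tau)\psi(\tau)^i$ must therefore occur for two indices $i\ne i'$. This forces $(i-i')\vartheta\in\mathbb Z$. ∎

**Proposition 8.** *Let $g_1,\dots,g_\ell$ have width at most $k$ in $n$ variables, where $1\le k\le n$, and put $f=\max\{0,g_1,\dots,g_\ell\}$. Suppose that $Z=\{f=0\}$ is nonempty and $\{f\le1\}$ is bounded. Then there are $C,\tau_0>0$ such that*
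$$\operatorname{dist}(x,Z)\le Cf(x)^{1/N}\quad\text{whenever }f(x)\le\tau_0,\qquad N=(4\mathrm en/k)^{8k}.$$

*Proof.* Let $\bar w$ bound all $\|\nabla g_j\|_\infty$ on $\{f\le1\}$. For a nonempty index set $I$ with $|I|\le n+1$, let $\psi_I(\tau)$ be the minimum of $w$ over $(w,x,\alpha)$ subject to
$$g_j(x)\le\tau\ \ (\text{all }j),\qquad g_j(x)\ge\tau\ \ (j\in I),\qquad\alpha\in\Delta(I),$$
$$\Bigl\|\sum_{j\in I}\alpha_j\nabla g_j(x)\Bigr\|_\infty\le w\le\bar w.$$
Write the norm constraint as $2n$ scalar inequalities. The system has at most $4n$ variables. It has width at most $4k$, as the following marking shows.

- Mark the previously marked $x_i$, and each $\alpha_j$ for which $g_j$ was marked.
- Mark the inequalities on the marked $g_j$, and the gradient inequalities for the marked $x_i$.

For $\tau\le1/2$, the feasible set stays bounded when every inequality is relaxed by $1/2$.

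By semialgebraicity, the system is either infeasible for all small $\tau$ or feasible for all small $\tau$. In the second case, choose semialgebraic minimizers $x(\tau),\alpha(\tau)$. The curve $x(\tau)$ is bounded, so its Puiseux expansion gives $\|x'(\tau)\|_1=O(\tau^{\vartheta-1})$ for some $\vartheta>0$. Differentiating $g_j(x(\tau))=\tau$ for $j\in I$ yields
$$1=\Bigl\langle\sum_{j\in I}\alpha_j\nabla g_j,\ x'(\tau)\Bigr\rangle\le\psi_I(\tau)\,\|x'(\tau)\|_1.$$
Thus $\psi_I$ is positive and its leading exponent is less than $1$. By Lemma 7, this exponent has denominator at most $D(4n,4k)=N$. It is therefore at most $1-1/N$.

There are finitely many sets $I$. By Carathéodory's theorem, we obtain $c>0$ and $0<\tau_0\le1/2$ such that
$$\|\zeta\|_\infty\ge c\,f(x)^{1-1/N}\tag{7}$$
whenever $0<f(x)\le\tau_0$ and $\zeta\in\operatorname{conv}\{\nabla g_j(x):g_j(x)=f(x)\}$.

Now let $f(x^0)\le\tau_0$, and let $x^1$ minimize
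$$f(x)^{1/N}+\tfrac c{2N}\|x-x^0\|_1.$$
Then $f(x^1)\le f(x^0)$. If $f(x^1)>0$, the first-order condition gives a vector $\zeta$ in the above convex hull at $x^1$ with $\|\zeta\|_\infty\le\frac c2f(x^1)^{1-1/N}$. This contradicts (7). Hence $x^1\in Z$, and comparison with $x^0$ gives $\|x^1-x^0\|_1\le(2N/c)f(x^0)^{1/N}$. ∎

## B Technical proofs

### B.1 Proof of Theorem 1

Let $\Sigma(V_0,E_0)$ be the following system in $(v,z,d)$:
$$\pm G\le0,\qquad\pm H\le0,\qquad V_0-V(d)\le0,\qquad z^\top d-E_0\le0,$$
$$d\in\mathcal L,\qquad z\ge0,\qquad\mathbf 1^\top z\le SA(T^2+T+2),\qquad\|v\|_\infty\le S(T+1)(T+2)/2.$$
The second line consists of linear inequalities. By Lemma 6(i) and (ii), the solution sets of $\Sigma(V^{\rm NE},0)$, $\Sigma(V^{\max},\mathrm{Expl}^\star)$ and $\Sigma(0,0)$ project onto $\mathcal N^\star$, $\mathcal O^\star$ and $\mathcal N$, respectively.

The system has $n=(2A+1)S(T+1)$ variables. Mark the variables $v$, the $2ST$ polynomials $\pm G_t(s)$ with $t\ge1$, and the two constraints on $V(d)$ and $z^\top d$. Every quadratic monomial of $H$ contains a coordinate of $v$. The width is therefore at most $k=2S(T+1)$, and Proposition 8 applies with
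$$N=\bigl(4\mathrm e(A+\tfrac12)\bigr)^{16S(T+1)}\le\overline N.$$
Since $\mathcal L$ is bounded, large violations can be absorbed into $C$.

The triple in Lemma 6(i) violates $\Sigma(0,0)$ by $\mathrm{Expl}(\pi)$. This proves the last assertion of the theorem.

For the other two assertions, we may assume that $\delta\le1$. It suffices to show that an output violates the relevant system by $O(\delta)$. Put $\eta^2=\|G\|_2^2+\|H\|_2^2$.

**Equilibrium selection.** Here $\epsilon\le\delta\lambda_1$ and $\lambda_1\le\delta\lambda_2$. Comparison with the exact triple of a best equilibrium gives
$$\lambda_1(V^{\rm NE}-V(d))+\lambda_2z^\top d+\rho\eta^2\le\epsilon.$$
Thus $V^{\rm NE}-V(d)\le\delta$ and $\lambda_2z^\top d+\rho\eta^2\le(T+2)\lambda_1$. It follows that $z^\top d\le(T+2)\delta$ and
$$\eta^2\le(T+2)\epsilon/\lambda_2\le(T+2)\delta^2.$$

**Social equalizing.** Here $\epsilon\le\delta\lambda_2$ and $\lambda_2\le\delta\lambda_1$. Comparison with the exact triple of a least exploitable optimum gives
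$$\lambda_1(V^{\max}-V(d))+\lambda_2(z^\top d-\mathrm{Expl}^\star)+\rho\eta^2\le\epsilon.$$
Since $\mathrm{Expl}^\star\le T+1$, we get $V^{\max}-V(d)\le(T+2)\delta$.

By Lemma 6(iii), $V(d)\le V^{\max}+K\eta$. Since $\rho\ge\lambda_1^2/\epsilon$, we also have $\lambda_1K\eta\le\rho\eta^2/2+K^2\epsilon/2$. Consequently
$$\lambda_2(z^\top d-\mathrm{Expl}^\star)+\rho\eta^2/2\le(1+K^2/2)\epsilon.$$
Hence $z^\top d-\mathrm{Expl}^\star\le O(\delta)$ and $\eta^2=O(\lambda_2\epsilon/\lambda_1^2)=O(\delta^2)$. ∎

### B.2 Proof of Theorem 2

Use the games of Section 3.2. Let $u_\kappa=\frac14\kappa^{1/\underline N}$, and take the flow of Lemma 5 with $u=u_\kappa$ and with everyone playing action $1$ at time $T$. Since $\underline N\ge2$, its value of $E$ satisfies
$$E_\kappa\le u_\kappa^{\underline N+1}\le\kappa u_\kappa/16.$$

**Proof of (a).** By (4), this flow has welfare $3/4+u_\kappa-E_\kappa/4$ and exploitability $E_\kappa/4$. Compare an output with the exact triple of this flow, and discard the nonnegative terms of (2). This gives
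$$V(d)\ge\frac34+u_\kappa-\frac{E_\kappa}4\Bigl(1+\frac1\kappa\Bigr)-\frac\epsilon{\lambda_1}\ge\frac34+u_\kappa-\frac{u_\kappa}{32}-\frac{u_\kappa}4\ge V^{\rm NE}+\frac{u_\kappa}2.$$
We used $\epsilon/\lambda_1\le\kappa/16\le u_\kappa/4$. The distance bound follows because $V$ is $1$-Lipschitz.

For any $u\in(0,1/4]$, the corresponding flow has exploitability at most $u^{2\underline N}/4$ and welfare at least $V^{\rm NE}+u/2$. Its distance from $\mathcal N$ is therefore at least $u/2$. Letting $u\to0$ rules out every exponent $\alpha>1/(2\underline N)$.

**Proof of (b).** By (5), problem (1) amounts to minimizing $E-\kappa u$. Since $E\ge0$, every minimizer satisfies
$$u\ge u_\kappa-E_\kappa/\kappa\ge\tfrac{15}{16}u_\kappa.$$
By Lemma 6(iv) and compactness, all outputs have $u(d)\ge u_\kappa/2$ once $\epsilon$ is sufficiently small. Every flow in $\mathcal O$ has $u=0$, so $\operatorname{dist}(d,\mathcal O)\ge u_\kappa/2$. ∎

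### B.3 Proof of Proposition 3

With population-independent kernels, $G$ and $H$ are affine. Together with the linear constraints of $\Sigma$, the equations $G=H=0$ define a polytope $X$. By Appendix B.1 and Hoffman's linear error bound [17], an output is within $O(\delta)$ of $X$.

The target triples minimize one quadratic $q_1$ over $X$ and, subject to that, a second quadratic $q_2$. The pair $(q_1,q_2)$ is $(z^\top d,-V)$ or $(-V,z^\top d)$. At the nearby point of $X$, each quadratic exceeds its target value by at most $O(\delta)$.

For a quadratic $q$ on a polytope $P$, the error bound of [18] states that
$$\operatorname{dist}(x,\arg\min_Pq)\le C\,(q(x)-\min_Pq)^{1/2}\qquad(x\in P).$$
Moreover, $\arg\min_Pq$ is a finite union of polytopes. Indeed, each minimizer is a critical point of $q$ on the affine hull of some face, and these critical points form an affine space on which $q$ is constant.

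Applying the error bound to $q_1$ gives a point within $O(\delta^{1/2})$ that lies in one of these polytopes. There $q_2$ exceeds its target value by at most $O(\delta^{1/2})$. For small $\delta$, this polytope must contain a target triple, because there are only finitely many polytopes. Applying the error bound to $q_2$ on this polytope gives distance $O(\delta^{1/4})$. ∎

### B.4 Proof of Theorem 4

**Proof of (a).** We first round an approximate equilibrium to an exact equilibrium of a nearby game. We then show that the best equilibrium welfare is unlikely to rise much in nearby games.

*Rounding.* Suppose that $\mathrm{Expl}(\pi)\le\eta^2$ in the game with shift $\theta$. Let $L=\Gamma(\pi)$, and let $v,z$ be the optimal values and gaps. Then $z^\top L\le\eta^2$ and $\|v\|_\infty\le2(T+1)$.

Call $(t,s,a)$ *bad* if $z_t(s,a)>\eta$. The bad triples have total $L$-mass at most $\eta$. Obtain $\pi'$ by moving the probability of each bad action to an action of zero gap, and let $L'=\Gamma(\pi')$. Then
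$$\|L'_t-L_t\|_1\le2\|L'_{t-1}-L_{t-1}\|_1+2\eta,$$
with the first term on the right absent at $t=0$. Hence $\|L'-L\|\le2^{T+3}\eta$.

Let $z'$ equal $z$ on bad triples and $0$ elsewhere, so that $z'^\top L'=0$. Define $\theta'\in\mathbb R^{n_0}$ by requiring $H=0$ at $(v,z',L')$ for the rewards $r+\theta'$. Lemma 6(ii), whose proof applies to arbitrary real rewards, shows that $\pi'$ is an equilibrium for $\theta'$. With $\zeta=2^{3T+5}\eta$, we have
$$\|\theta'-\theta\|_\infty\le\eta+(2T+3)\|L'-L\|\le\zeta,\qquad V(L')\ge V(L)-\zeta.\tag{8}$$

*Volume of the exceptional shifts.* Let $\Theta_w\subseteq\mathbb R^{n_0}$ be the set of shifts for which some equilibrium has welfare at least $w$. For $0\le i\le n_0$, put
$$\Theta_w^i=\Theta_w+\bigl([-\zeta,\zeta]^i\times\{0\}^{n_0-i}\bigr).$$
Membership in $\Theta_w$ means that there is an exact triple with $z^\top d=0$ and $V(d)\ge w$. So the intersection of $\Theta^i_w$ with an axis-parallel line is the projection of a set defined by $O(n_0)$ constraints of degree at most two in $O(n_0)$ variables.

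Replace each inequality $g\ge0$ by $g=s^2$, with a new variable $s$. A real variety in $\mathbb R^n$ defined by equations of degree at most two has at most $2\cdot3^{n-1}$ connected components [19]. The intersection with the line therefore consists of at most $2^{O(n_0)}$ intervals.

Thickening in coordinate $i+1$ adds length at most $2\zeta$ per interval. By Fubini's theorem,
$$\Pr\bigl(\theta\in\Theta_w^{i+1}\setminus\Theta_w^i\bigr)\le2^{O(n_0)}\zeta/\sigma.$$
Sum over $i$ and over the at most $3(T+1)/\xi$ levels $w\in\frac\xi2\mathbb Z\cap[0,T+1]$. Choose $\eta=2^{-c'n_0}\sigma\beta\xi$ for a sufficiently large absolute constant $c'$. Then $\zeta\le\xi/2$. Moreover, with probability at least $1-\beta$, membership $\theta\in\Theta_w^{n_0}$ implies $\theta\in\Theta_w$ at all these levels.

On this event, take the largest level $w\le V(L')$. By (8), $\theta\in\Theta_w^{n_0}$. Hence every policy of exploitability at most $\eta^2$ satisfies
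$$V^{\rm NE}(\theta)\ge w\ge V(L)-\xi.$$
Finally, comparison with a best equilibrium shows that every minimizer of (1) has welfare at least $V^{\rm NE}(\theta)$ and exploitability at most $(T+1)\lambda_1/\lambda_2$. The latter is at most $\eta^2$ when $c$ is sufficiently large. This proves (a).

**Proof of (b).** Use the game of Section 3.3. The assumption on $\sigma$ says that $(T+1)\sigma\le\bar x/50$.

With optimal continuation, the advantage of action $1$ over the best other action in $\mathsf j$ at time $0$ is $\Lambda-\Lambda_0$, where
$$\Lambda_0=\tfrac23\bar x+\max_{a\ne1}\theta_0(\mathsf j,a)-\theta_0(\mathsf j,1)+\sum_{t\ge1}\Bigl(\max_a\theta_t(\mathsf j,a)-\max_a\theta_t(\mathsf i,a)\Bigr).$$
In particular, $|\Lambda_0-\frac23\bar x|\le\bar x/50$.

*Every equilibrium has welfare zero, almost surely.* Consider a switch state at a time $t\ge1$. Any action in use must be at least as good as the idle action. So the leftover action is unused, and each pair has total mass at most $\bar x+3\sigma\le2\bar x$. All pairs together have mass at most $A\bar x=1/(4S)$, which is less than the mass of the state. The idle action is therefore used, and every action in use is indifferent to it.

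Once the used actions of a pair are specified, these indifference equations determine their masses, since the matrix $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$ is invertible. Thus the equilibrium values of $\Lambda$ belong to a set of at most $4^M$ numbers that does not depend on $\theta_0(\mathsf j,1)$. Almost surely, none of them equals $\Lambda_0$. Every equilibrium then has $p\in\{0,1/2\}$, so $V^{\rm NE}(\theta)=0$.

*Some policy of welfare $1/16$ is nearly an equilibrium.* In each pair, select either action and give it the mass that makes it indifferent to the idle action. This mass lies in $[0.9\bar x,1.1\bar x]$. Give the other action mass zero, and put the remaining mass of the state on the idle action. The unused action of the pair is worse than idling, because $\frac13(\bar x-1.8\bar x)+\sigma<0$. So all switch agents best respond, whichever actions were selected.

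It follows that $\Lambda$ can be any subset sum of numbers $w_k=(2/3)^k\hat x_k$ with $\hat x_k\in[0.9\bar x,1.1\bar x]$. These numbers satisfy
$$w_k\le2w_{k+1},\qquad0\le\Lambda_0\le2w_1.$$
Choose the subset greedily, including $w_k$ whenever it does not exceed the remaining part of $\Lambda_0$. By induction, the remainder lies in $[0,2w_k]$ before step $k$ and in $[0,w_k]$ after it. Hence $|\Lambda-\Lambda_0|\le w_M\le(2/3)^M$.

Set $p=1/4$, put the other judge agents on the best action $a\neq1$, and make all remaining choices optimally. The resulting policy has welfare $1/16$ and exploitability at most $(2/3)^M$. By comparison with it, every minimizer of (1) has welfare at least
$$\frac1{16}-\frac{\lambda_2}{\lambda_1}\Bigl(\frac23\Bigr)^M\ge\frac1{32}.$$
This proves (b). ∎
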